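# Tail Behavior of $l_1$-Type Regression Estimators and Their Breakdown Points: A Short Proof

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

He, Jurečková, Koenker and Portnoy (1988) studied M-estimators whose loss differs from $|u|$ by a bounded amount, in the linear model with fixed design and i.i.d. symmetric errors. They found a design constant $m_*$ such that breakdown first occurs with $m_*+1$ or $m_*+2$ outlying responses, while tail performance under algebraic tails is at least $m_*+1$. We derive these results by making two substitutions in one elementary inequality. The same argument bounds the tail performance above by $m_*+2$.

A single penalized minimization then shows that each such estimator has the tail performance of the $l_1$ estimator, under exponential or algebraic tails. When the $l_1$ solution is not unique, a suitable version must be chosen. Short treatments of the least median of squares and least squares estimators are also given.

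## 1. Introduction

Jurečková (1981) proposed judging a location estimator, at a fixed sample size, by how much faster its tails decay than those of one observation. Donoho and Huber (1983) proposed counting the outliers needed to make it unbounded. He, Jurečková, Koenker and Portnoy (1988), hereafter HJKP, discovered that the two criteria are closely linked, with $l_1$-type regression as the leading case. We cite their results by the numbering of the working paper.

Consider the model $Y=X\beta+e$, where $X$ is a fixed $n\times p$ matrix of rank $p$ with rows $x_i$. The errors are independent, with a common symmetric, absolutely continuous distribution function $F$, $0<F<1$. Put $G=1-F$. Then $F$ is of *Type I* if $-\log G(a)\sim ca^q$, and of *Type II* if $-\log G(a)\sim c\log a$, as $a\to\infty$, for some $c,q>0$.

Estimators are measurable and regression equivariant, $T(y+Xb)=T(y)+b$, so that $T(Y)-\beta=T(e)$. Tail performance is measured by

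$$B(a,T)=\frac{\log P(\gamma(T(e))>a)}{\log G(a)},$$

with lower and upper limits $\underline B$ and $\overline B$ as $a\to\infty$. Here $\gamma$ is any norm on $\mathbf R^p$, not necessarily symmetric; the standard choice is $\max_i|x_ib|$. The breakdown point at a sample $y^0$ is $m^*/n$, where $m^*$ is the least number of responses whose replacement can make $T$ arbitrarily large.

An estimator is of *$l_1$ type* if it minimizes $\sum\rho(y_i-x_ib)$, where $\big|\rho(u)-|u|\big|\le K$ for all $u$. We use only the immediate consequence

$$\|y-XT(y)\|_1\le\|y-Xb\|_1+2nK\qquad\text{for all }y,b. \tag{1.1}$$

For $J\subset\{1,\dots,n\}$ and $v\in\mathbf R^p$, set

$$D_J(v)=\sum_{i\in J}|x_iv|-\sum_{i\notin J}|x_iv|.$$

The constant $m_*$ of HJKP is the largest $m$ such that $D_M(v)<0$ whenever $|M|=m$ and $v\ne0$. The following statement contains their main result, Theorems 4.2 and 4.3, and adds the upper bound in (ii).

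**THEOREM 1.1.** *Let $T$ be an estimator of $l_1$ type.*

*(i) At every sample, $m_*+1\le m^*\le m_*+2$.*

*(ii) For $F$ of Type II and every $\gamma$, $\;m_*+1\le\underline B\le\overline B\le m_*+2$.*

*(iii) There is an estimator $T_1$ minimizing $\|y-Xb\|_1$ such that $\underline B(T)=\underline B(T_1)$ and $\overline B(T)=\overline B(T_1)$, for every $\gamma$ and every $F$ of Type I or II.*

All the bounds in (i) and (ii) come from one inequality. Write $u^+=\max(u,0)$.

**LEMMA 1.1.** *Let $T=T(y)$ satisfy (1.1). For any $J$ and $v$, with $s_i=\pm1$ chosen so that $s_ix_iv=|x_iv|$,*

$$D_J(v)\le 2nK+2\sum_{i\in J}\big[s_i\big(x_i(T+v)-y_i\big)\big]^+. \tag{1.2}$$

*Proof.* Let $r_i=y_i-x_iT$, and let $u_i=|x_iv|-s_ir_i$ be the quantity in brackets. The absolute residual at $T+v$ is $|u_i|$. For $i\notin J$ use $|u_i|\le|r_i|+|x_iv|$. For $i\in J$ use

$$|u_i|=2u_i^+-u_i\le|r_i|-|x_iv|+2u_i^+.$$

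Sum over $i$ and apply (1.1) with $b=T+v$. ■

*Remarks.* HJKP first treat the $l_1$ estimator, using a triangle inequality and scale equivariance for the lower bounds and a specially constructed sample for breakdown. They reach general $\rho$ through a comparison lemma, which rests on the optimality conditions for regression quantiles and a reduction to unique solutions. Here (1.2) replaces that whole chain in (i) and (ii). The comparison is needed only for (iii), where it too has a short proof.

Theirs is the only earlier proof of the whole result known to us. The breakdown of the $l_1$ estimator was studied further by Ellis and Morgenthaler (1992) and Giloni and Padberg (2004). Mizera and Müller (1999) treat the breakdown of M-estimators through variation exponents. Closest to our argument is Flores and Briceño-Arias (2013, Section 3), who refine the triangle inequality of HJKP and relate $m_*$ to sparse recovery, again with a separate construction for the converse. The case $v=-T$ of (1.2) is essentially this known estimate. The additional point is to keep the signs $s_i$, so that the same inequality yields the converse.

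Section 2 converts deterministic inequalities into statements about tails and breakdown. Section 3 completes the proof of Theorem 1.1. Section 4, which that proof does not use, treats two other estimators.

## 2. Bounds on Tail Performance and Breakdown

The next lemma follows the pattern of HJKP's proof for monotone location estimators (their Theorem 1.1), which we do not revisit. Let $|y|_{[k]}$ be the $k$th largest of the $|y_i|$ and $\|\cdot\|$ the Euclidean norm. Positive constants $C$ do not depend on $y$, and an empty maximum is zero.

**LEMMA 2.1.** *(a) If for all $y$*

$$\|T(y)\|\le C\big(1+|y|_{[k]}\big), \tag{2.1}$$

*then $m^*\ge k$ at every sample, and $\underline B\ge k$ for $F$ of Type II.*

*(b) If there are a set $M$ of size $k$ and signs $s_i$ such that for all $y$*

$$\min_{i\in M}s_iy_i\le C\Big(1+\|T(y)\|+\max_{i\notin M}|y_i|\Big), \tag{2.2}$$

*then $m^*\le k$ at every sample, and $\overline B\le k$ for $F$ of Type II.*

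*Proof.* By equivalence of norms we may replace $\|\cdot\|$ by $\gamma$.

(a) Replacing fewer than $k$ responses leaves $|y|_{[k]}\le\max_i|y_i^0|$, so $T$ stays bounded. Also, $\gamma(T(e))>a$ forces $k$ of the $|e_i|$ to exceed $a/C-1$. Hence for large $a$,

$$P(\gamma(T(e))>a)\le\binom nk\big(2G(a/C-1)\big)^k.$$

(b) Setting $y_i=s_it$ on $M$ and letting $t\to\infty$ makes $T$ unbounded. Also, $\gamma(T(e))>a$ whenever $s_ie_i>C(1+2a)$ on $M$ and $|e_i|\le a$ elsewhere. Hence

$$P(\gamma(T(e))>a)\ge G\big(C(1+2a)\big)^k\big(1-2G(a)\big)^{n-k}.$$

In both cases take logarithms. For Type II, $\log G(\lambda a+d)\sim\log G(a)$ for all fixed $\lambda>0$ and $d$. ■

## 3. Tail Behavior of $l_1$-Type Estimators

*Proof of Theorem 1.1 (i) and (ii).* By Lemma 2.1, it suffices to prove (2.1) with $k=m_*+1$ and (2.2) with some $k\le m_*+2$.

*First substitution.* By the definition of $m_*$ and compactness of the unit sphere, there is $\delta>0$ such that $D_J(v)\ge\delta\|v\|$ whenever $|J|=n-m_*$. In (1.2) take $v=-T$, and let $J$ index the $n-m_*$ smallest $|y_i|$. Then

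$$\delta\|T\|\le2nK+2n|y|_{[m_*+1]},$$

which is (2.1).

*Second substitution.* By maximality of $m_*$, we have $D_M(v)\ge0$ for some $v\neq0$ and some $M$ of size $m_*+1$. If $D_M(v)=0$, then $Xv\ne0$ implies $x_jv\ne0$ for some $j\notin M$, and we add $j$ to $M$. In either case $|M|\le m_*+2$ and $D_M(v)>0$. Rescale $v$ so that $D_M(v)>2nK$, and take $J=M$. For every $y$, some term of the sum in (1.2) must now be positive. Thus for some $i\in M$,

$$s_iy_i<s_ix_i(T+v)\le\|x_i\|\big(\|T\|+\|v\|\big).$$

Since $M$, $v$ and the $s_i$ do not depend on $y$, this gives (2.2). ■

*Remark.* Unless an index had to be added to $M$, the proof gives $\lim B(a,T)=m^*=m_*+1$ for $F$ of Type II.

For (iii) we take one proximal step from $T$. The idea that such a step can land exactly on a minimizer of a polyhedral function comes from convex optimization; see Rockafellar (1976) and Burke and Ferris (1993). The resulting bound is of the kind introduced by Hoffman (1952). We prove it directly.

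*Proof of Theorem 1.1 (iii).* Put $f(b)=\|y-Xb\|_1$. For $\epsilon>0$, let $T_1(y)$ be the unique minimizer of the strongly convex function

$$f(b)+\epsilon\|b-T(y)\|^2.$$

It is equivariant by uniqueness, and measurable because it is continuous in $(y,T(y))$. Comparing with $b=T$ and using (1.1),

$$\epsilon\|T_1-T\|^2\le f(T)-f(T_1)\le2nK. \tag{3.1}$$

By minimality, the one-sided derivative of $f$ at $T_1$ in any unit direction $v$ is at least $-2\epsilon\|T_1-T\|\ge-\sqrt{8nK\epsilon}$. This derivative equals

$$\sum_{i:\,\sigma_i=0}|x_iv|-\sum_i\sigma_ix_iv,$$

where $\sigma\in\{-1,0,1\}^n$ is the sign pattern of the residuals at $T_1$. Its minimum over unit $v$ is therefore one of at most $3^n$ numbers determined by $X$ alone. Fix $\epsilon$ so small that none of them lies in $[-\sqrt{8nK\epsilon},0)$. Then, for every $y$, all directional derivatives at $T_1$ are nonnegative, so $T_1$ minimizes the convex function $f$.

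By (3.1), $|\gamma(T)-\gamma(T_1)|\le d$ for a constant $d$. Hence

$$P(\gamma(T_1(e))>a+d)\le P(\gamma(T(e))>a)\le P(\gamma(T_1(e))>a-d).$$

Since $\log G(a\pm d)\sim\log G(a)$ for both types, (iii) follows. ■

*Remark.* When the $l_1$ solution is almost surely unique, (iii) is exactly the comparison in Theorem 4.2 of HJKP. Otherwise their statement must be read with a version depending on $T$, as in (iii). Indeed, in the normal location model with $n=2$, both $y_1$ and $(y_1+y_2)/2$ are $l_1$ estimators, and $B$ tends to 1 for the first and to 2 for the second.

## 4. Tail Performance of Other Estimators of the Linear Model

The least median of squares (LMS) estimator of Rousseeuw (1984) minimizes the median squared residual, the two middle values being averaged when $n$ is even. Lemma 2.1 gives a short route to Theorems 4.4 and 4.6 of HJKP. The counting argument below is familiar from the breakdown theory of trimmed estimators (see Müller (1995)), and the exact-fit construction is Rousseeuw's.

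**THEOREM 4.1.** *Put $\nu=[n/2]+1$ and $m=\nu-p+1$. Suppose that $m\ge1$, that any $p$ rows of $X$ are linearly independent, and that $n$ is odd or $p\ge2$. For $F$ of Type II, the LMS estimator satisfies*

$$m\le\underline B\le\overline B\le\nu.$$

*Moreover, $m^*=m$ at every sample in which no $b$ fits $\nu$ observations exactly.*

*Proof.* Let $t=|y|_{[m]}$. At least $n-\nu+p\ge\nu$ indices have $|y_i|\le t$, so the objective at $b=0$ is at most $t^2$. Hence at least $\nu$ residuals at $T$ have $|r_i|\le\sqrt2\,t$. The two sets of indices share at least $p$ elements, on which $|x_iT|\le3t$. Any $p$ rows form an invertible matrix, so $\|T\|\le Ct$. Thus (2.1) holds with $k=m$.

Next choose $v$ with every $x_iv\ne0$, let $s_i$ be the sign of $x_iv$, and fix any $M$ of size $\nu$. Suppose that

$$\min_{i\in M}s_iy_i>2\|XT\|_\infty+\max_{i\notin M}|y_i|.$$

Then the residuals in $M$ have signs $s_i$ and strictly exceed all others in absolute value, so they alone determine the median. A small step from $T$ along $v$ shrinks them all, contradicting minimality. Thus (2.2) holds with $k=\nu$.

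Finally, let $b_0$ fit the first $p-1$ observations, and take $w\ne0$ with $x_iw=0$ for $i<p$. Replace the $m$ responses with $p\le i\le\nu$ by $x_i(b_0+\lambda w)$; each diverges as $\lambda\to\infty$. The minimum of the objective is now zero, so $T$ fits $\nu$ observations exactly. By hypothesis one of these was replaced, so $T$ is unbounded and $m^*\le m$. ■

*Remark.* Two provisos have been added to the statement of HJKP. The condition on the sample holds almost surely when $p<\nu$. The case of $n$ even and $p=1$ must be excluded: for two observations on a location parameter, LMS is the mean and $B\to1$, although $m=2$.

For least squares, an event with prescribed signs also determines the limit under light tails. Let $H=(h_{ij})=X(X'X)^{-1}X'$ and $\gamma(b)=\max_i|x_ib|$. The use of Markov's inequality below is taken from HJKP.

**THEOREM 4.2.** *The least squares estimator has $m^*=1$, and $B(a,T)\to1$ for $F$ of Type II. For $F$ of Type I with exponent $q$,*

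$$B(a,T)\to\kappa^{-q},\qquad\text{where }\ \kappa=\max\Big\{\|Hy\|_\infty:\sum|y_j|^q=1\Big\}.$$

*Proof.* Since $T$ is linear and nonzero, (2.1) and (2.2) hold with $k=1$. This gives the first assertion.

For Type I, $E\exp(\lambda|e_1|^q)<\infty$ whenever $0<\lambda<c$. Therefore

$$P(\|He\|_\infty>a)\le P\Big(\sum|e_j|^q>(a/\kappa)^q\Big)\le C_\lambda\exp\big(-\lambda(a/\kappa)^q\big).$$

Conversely, choose $i$ and $u_j\ge0$ with $\sum u_j^q=1$ and $\sum_j|h_{ij}|u_j=\kappa$. Take $s_j=\pm1$ with $s_jh_{ij}=|h_{ij}|$. If $s_je_j>au_j/\kappa$ for all $j$, then $(He)_i>a$. This event has probability

$$\prod_jG(au_j/\kappa)=\exp\big(-(c+o(1))(a/\kappa)^q\big).$$

Take logarithms, let $a\to\infty$, and then let $\lambda\uparrow c$. ■

*Remark.* Put $\bar h=\max_i h_{ii}$. Since $\sum_jh_{ij}^2=h_{ii}$ and $|h_{ij}|\le\bar h$, Hölder's inequality gives $\bar h\le\kappa\le\bar h^{1/q}$ for $1\le q\le2$, with $\kappa=\bar h^{1/2}$ at $q=2$. The limit thus lies in $[\bar h^{-1},\bar h^{-q}]$ and equals $\bar h^{-1}$ for normal errors. This implies Theorem 3.1 of HJKP.

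## 5. Conclusion

Breakdown and tail performance under algebraic tails are controlled by the same two inequalities. The first says that a large estimate requires $k$ large responses. The second says that $k$ large responses with suitable signs force a large estimate. For $l_1$-type estimators both are instances of (1.2), with values of $k$ that differ by at most one.
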